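\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\Hop}{\mathcal{H}_{\mathrm{op}}}
\newcommand{\HF}{\mathcal{H}_{\mathrm{F}}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Minimax rates for similarity learning\\ in any output dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In similarity learning, one observes the dissimilarities between $m$ random objects and tries to predict those of new objects as well as the best Euclidean embedding in a given class. We determine the minimax excess squared error for arbitrary bounded dissimilarities, general hypothesis classes and unlimited output dimension. Suppose that the one-dimensional projections of the embeddings have uniform entropy $O(\eps^{-p})$, with $p<2$. If the embeddings are followed by a linear layer of bounded Frobenius norm, the rate is $m^{-2/(2+p)}$. This is exactly the rate of scalar regression, although the distances can have polynomially larger entropy than the scalar class. Without such a layer, the worst-case rate is $m^{-\kappa}$ up to logarithms, where $\kappa=\min\{\frac{4-p}{4+p},\frac{4}{2+5p},\frac{4-2p}{2+p}\}$. At $p=2$ learning can be impossible. The results apply to kernel methods and to neural networks.
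\end{abstract}

\section{Introduction}

Many experiments produce a table of dissimilarities $d(x_i,x_j)$ between objects with known features $x_1,\dots,x_m$. The features may be neural responses and the dissimilarities may come from behavior, or the objects may be products compared by a customer. Rabadi \cite{rabadi} proposed to treat such data as a regression problem: find a map $h$ into a Euclidean space for which $\|h(x)-h(x')\|$ is close to $d(x,x')$ in mean square. Three questions motivate that work. How many objects must be compared? Does the dimension of the embedding matter? Can anything be proved for non-convex classes such as neural networks?

Known dimension-free bounds for metric learning are typically of order $m^{-1/2}$ and concern Lipschitz losses of the squared distance. They cover linear maps \cite{cao,verma}, kernels \cite{tatli} and networks \cite{kozdoba}. Faster rates have been obtained for the hinge loss under assumptions on the labels \cite{zhou}. General theories of vector-valued classes have either a dependence on the number of outputs \cite{reeve} or an assumption on the dimension of the range \cite{park}. The analysis in \cite{rabadi} attaches independent signs to the $m^2$ pairs. This is not justified, because pairs share objects, and we do not use it. For scalar regression much more is known: a class $\F$ of entropy $\eps^{-p}$, with $p<2$, can be learned with excess risk $m^{-2/(2+p)}$ from arbitrary bounded labels, and this is optimal \cite{rst}.

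Here we prove the corresponding theorem for similarity learning. Consider any class of maps into Hilbert space whose one-dimensional projections lie in $\F$. If these maps are followed by a linear layer of Frobenius norm at most one, the minimax excess risk is $O(m^{-2/(2+p)})$. A matching lower bound holds for every convex symmetric $\F$ whose fat-shattering dimension has order $\eps^{-p}$. Thus an infinite-dimensional embedding is learned at the same rate as a single real function. Without the Frobenius constraint, the excess risk is at most $m^{-\kappa(p)}$ up to logarithms, where
\begin{equation}\label{eq:kappa}
\kappa(p)=\begin{cases}
(4-p)/(4+p), & 0<p\le 4/5,\\
4/(2+5p), & 4/5\le p\le 6/5,\\
(4-2p)/(2+p), & 6/5\le p\le 2.
\end{cases}
\end{equation}
All three pieces are sharp, already for linear maps of bounded spectral norm. Since $\kappa(2)=0$, a bound on the spectral norm and on the radius of the data gives no dimension-free guarantee at all.

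The first result cannot be obtained by applying \cite{rst} to the class of distances, because that class can have entropy at least of order $\eps^{-4p/(2+p)}$. We show that the additional entropy is carried by small distances, and that it does no harm there because dissimilarities are non-negative. Our learner outputs an average of two Hilbert space metrics, which need not belong to the hypothesis class. We make no claim about its running time.

\subsection{Preliminaries}

An object consists of a feature vector $x\in\X$ and a name in $\mathbb N$. Hypotheses depend only on the features. The names allow two objects with the same features to differ, and we suppress them except in Lemma \ref{lem:lower}. Objects are drawn i.i.d.\ from an unknown distribution $\mu$. The dissimilarity $d$ is an unknown symmetric function of two objects, with values in $[0,1]$ and zero on the diagonal. A learner sees $m\ge2$ objects and all dissimilarities between them, and returns a function $\hat g$ of pairs.

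For $h:\X\to\ell_2$, let $d_h(x,x')=\|h(x)-h(x')\|$. The risk and the minimax excess risk of a class $\H$ are
$$
R(g)=\E_{x,x'\sim\mu}\big(g(x,x')-d(x,x')\big)^2,\qquad
\Ex_m(\H)=\inf_{\hat g}\sup_{\mu,d}\Big[\E R(\hat g)-\inf_{h\in\H}R(d_h)\Big].
$$
We adopt the usual measurability conventions for suprema and minimizers.

\begin{definition}[Uniform entropy \cite{vdvw}]
Let $\N(\F,L_2(Q),\eps)$ be the least number of $L_2(Q)$ balls of radius $\eps$, with arbitrary centers, that cover $\F$. Then $\Ent(\F,\eps)=\sup_Q\log\N(\F,L_2(Q),\eps)$, where $Q$ ranges over finitely supported probability measures.
\end{definition}

Throughout, $\F$ is a class of functions $\X\to[-1,1]$ that contains $0$ and satisfies
\begin{equation}\label{eq:entropy}
\Ent(\F,\eps)\le A\eps^{-p}\qquad\text{for all }\eps>0 .
\end{equation}
Other bounds on $\F$ and $d$ reduce to these by rescaling. We study the two classes
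\begin{align*}
\Hop&=\{h:\X\to\ell_2\;:\;\langle v,h(\cdot)\rangle\in\F\text{ whenever }\|v\|\le1\},\\
\HF&=\{Wh\;:\;h\in\Hop,\ \|W\|_{\mathrm F}\le1\}.
\end{align*}
Every class of embeddings into the unit ball is contained in $\Hop$ if $\F$ is taken to be its class of projections. When $\F$ is the unit ball of a separable reproducing kernel Hilbert space with feature map $\phi$, the two classes consist of the maps $W\phi$ with $\|W\|_{\mathrm{op}}\le1$ and with $\|W\|_{\mathrm F}\le1$, respectively.

We call $\F$ \emph{rich} if it is convex and symmetric, and there is $c_1>0$ such that, for every $N$, there are $N$ points on which $\F$ takes every pattern of values $\pm c_1N^{-1/p}$. This is the usual fat-shattering condition for the exponent in \eqref{eq:entropy} to be attained. H\"older and Sobolev balls are examples.

\section{Theoretical analysis}

We begin with the upper bounds. Let $0<p<2$, and let $\H$ be either of the two classes. Put
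$$
a=\frac1p\quad\text{if }\H=\HF,\qquad\qquad a=\frac1p-\frac12\quad\text{if }\H=\Hop .
$$
Constants $C$ depend only on $A$ and $p$, and may change from line to line.

For a pair $z=(x,x')$, write $y=d(z)$, $f(z)=f(x)-f(x')$ and $h(z)=h(x)-h(x')$, so that $d_h(z)=\|h(z)\|$. As a class of functions of $z$, $\F$ is bounded by $2$ and satisfies \eqref{eq:entropy} with $2^pA$ in place of $A$. To see this, cover $\F$ under the average of the two marginals of $Q$. We work with functions of $z$ until the end of Theorem \ref{thm:upper}.

The first lemma splits an embedding into blocks of increasing dimension and decreasing size. It uses the determinant argument familiar from greedy reduced bases \cite{devore}. The index $k$ ranges over $1,2,4,\dots$.

\begin{lemma}\label{lem:blocks}
There is a constant $C_0\ge1$ such that, with $\tau_k=C_0k^{-a}$, every $h\in\H$ admits mutually orthogonal projections $\Pi_k$ of rank at most $k$ with
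$$
\sup_z\Big\|h(z)-\sum_{k'<k}\Pi_{k'}h(z)\Big\|\le\tau_k\qquad\text{for every }k.
$$
In particular, $\|\Pi_kh(z)\|\le\tau_k$ for all $z$.
\end{lemma}

\begin{proof}
For finitely supported $Q$, let $s_1\ge s_2\ge\dots$ be the singular values of the operator $S_h:\ell_2\to L_2(Q)$ given by $v\mapsto\langle v,h\rangle$. If $h\in\Hop$, then $\F$ contains a $j$-dimensional ball of radius $s_j$. Comparing volumes gives $j\log2\le C(s_j/2)^{-p}$, so $s_j\le Cj^{-1/p}$. If $\|W\|_{\mathrm F}\le1$, then $S_{Wh}=S_hW^*$ and
$$
s_{2j-1}(S_{Wh})\le s_j(S_h)\,s_j(W)\le Cj^{-1/p-1/2}.
$$
Hence $s_j\le Cj^{-a-1/2}$ for every $h\in\H$ and every $Q$.

Let $V_0=\{0\}$ and $\rho_j=\sup_z\dist(h(z),V_{j-1})$. Choose $z_j$ with $\dist(h(z_j),V_{j-1})\ge\rho_j/2$, and let $V_j$ be the span of $V_{j-1}$ and $h(z_j)$. Suppose that $\rho_k>0$, and take $Q$ uniform on $z_1,\dots,z_k$. Then
$$
(\rho_k/2)^{2k}\le\det\big(\langle h(z_i),h(z_j)\rangle\big)_{i,j\le k}
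=\prod_{j=1}^k ks_j^2\le (Ck)^k(k!)^{-2a-1}\le(Ck^{-a})^{2k},
$$
where the first inequality holds because $\rho_j$ is non-increasing, and the last because $k!\ge(k/e)^k$. Thus $\rho_k\le C_0k^{-a}$. Let $\Pi_k$ project onto the orthogonal complement of $V_{k-1}$ in $V_{2k-1}$.
\end{proof}

Let $\B_k$ be the class of all functions $\|\Pi h(\cdot)\|$ that are bounded by $\tau_k$, where $h\in\H$ and $\Pi$ is an orthogonal projection of rank at most $k$. To cover $\B_k$ we need a volume bound for square roots.

\begin{lemma}\label{lem:doubling}
Let $Q$ be finitely supported, and let $\mathcal C\subset L_2(Q)$ be a convex set of non-negative functions in a space of dimension at most $D$. For $0<\eta\le1$, every subset of $\sqrt{\mathcal C}=\{\sqrt v:v\in\mathcal C\}$ of diameter at most $r$ can be covered by $(4/\eta)^{2D}$ balls of radius $\eta r$.
\end{lemma}

\begin{proof}
The function $v\mapsto\|\sqrt v-\sqrt u\|^2$ is convex. Take $\sqrt{v_0}$ in the subset. Then $U=\{v\in\mathcal C:\|\sqrt v-\sqrt{v_0}\|\le r\}$ is convex and bounded. Suppose that $v_1,\dots,v_J\in U$ have square roots more than $\eta r$ apart, and put $\theta=(\eta/4)^2$. By convexity, every $v$ in $U_i=(1-\theta)v_i+\theta U\subset U$ satisfies $\|\sqrt v-\sqrt{v_i}\|\le2r\sqrt\theta=\eta r/2$. So the sets $U_i$ are disjoint. Comparing volumes in the affine hull of $U$ gives $J\le\theta^{-D}$, and a maximal such family gives the cover.
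\end{proof}

The next lemma is the main covering estimate. For $\HF$ and $q=p$ it gives $k^{1-p/2}\eps^{-p}$, which grows more slowly than the number of outputs. The proof combines a multilevel form of Maurey's sampling argument, as used for convex hulls \cite{ballpajor,vdvw}, with a randomized range finder \cite{hmt}.

\begin{lemma}\label{lem:cover}
For all $q\in[p,2]$ and $\eps>0$,
$$
\Ent(\B_k,\eps)\le C\,k^{2-q(a+1/2)}\,\eps^{-q}.
$$
\end{lemma}

\begin{proof}
Each member of $\B_k$ has the form $k^{1/p-a}\|W\psi\|$, where $\psi\in\Hop$, $W:\ell_2\to\R^k$ and $\|W\|_{\mathrm F}\le1$. For $\Hop$, take $W=\Pi/\sqrt k$. Write $\delta_n=n^{-1/p}$ and $\eps_n=\delta_n/\sqrt k$. After rescaling, we must cover the class $\B$ of functions $d_h\le C_0\delta_k$ with $h=W\psi$ of this form. Fix $Q$. Since $\min(t^p,t^2)\le t^q$, it suffices to prove
\begin{equation}\label{eq:goal}
\log\N(\B,L_2(Q),\eps)\le Ck^2(\eps_k/\eps)^q\qquad\text{for }q=2\text{ and }q=p .
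\end{equation}
Let $\gamma$ be a standard Gaussian vector in $\R^k$, and regard $f=\langle\gamma,h\rangle$ as a random element of $L_2(Q)$. Then $d_h=\sqrt{\pi/2}\,\E|f|$ pointwise.

\emph{Step 1: quantization.} Take a minimal $\delta_n$-cover of $\F$, and let $T_n$ consist of its centers multiplied by $0,1,\dots,2^n$. Then $\log|T_n|\le Cn$. The variable $\xi=\|W^*\gamma\|$ has $\E\xi^2\le1$ and $\E\xi^4\le3$, and $f\in\lceil\xi\rceil\F$. So $\dist(f,T_n)$ is at most $(\xi+1)\delta_n$ if $\xi\le2^n$, and at most $2\xi$ otherwise. It follows that, for every $h$,
\begin{equation}\label{eq:quant}
\E\dist(f,T_n)^2\le C\delta_n^2 .
\end{equation}

\emph{Step 2: sampling.} Fix integers $n,J\ge1$ and a $2$-Lipschitz map $\Phi:L_2(Q)\to L_2(Q)$. Consider the vectors $\E\Phi(f)$ for all $h$ such that $\E\|\Phi(f)\|^2\le C\delta_n^2$. We claim that they can be covered by $e^{CJn}$ balls of radius $C\delta_n/\sqrt J$.

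Fix $1<\beta<2/p$, and let $I\ge0$ be the least integer with $2^{\beta I}\ge J$. Let $\pi_if$ be a point of $T_{2^in}$ nearest to $f$. Put $Y_0=\Phi(\pi_0f)$ and $Y_i=\Phi(\pi_if)-\Phi(\pi_{i-1}f)$. By \eqref{eq:quant}, $\E\|Y_i\|^2\le C\delta_n^22^{-2i/p}$. For each $i\le I$, average $J_i=\lceil J2^{-\beta i}\rceil$ copies of $Y_i$, all copies being independent, and add the averages. The mean squared distance from this sum to $\E\Phi(f)$ is at most
$$
C\delta_n^2\Big(2^{-2I/p}+\sum_{i\le I}2^{-2i/p}/J_i\Big)\le C\delta_n^2/J .
$$
The sum takes values in a set that does not depend on $h$. The logarithm of its size is at most $Cn\sum_{i\le I}2^iJ_i\le CJn$, because $\beta>1$ and $2^I\le2J$. This proves the claim.

Taking $\Phi(f)=|f|$ and $n=k$ gives \eqref{eq:goal} for $q=2$ when $\eps<C_0\delta_k$. For larger $\eps$ one ball suffices.

\emph{Step 3: an approximating subspace.} We show that, for every $h$ and $n$, some subspace $V$ spanned by $16k$ elements of $T_n$ satisfies $\E\dist(f,V)^2\le C\delta_n^2$. Write $f=S\gamma$, and let $G$ be a $k\times16k$ standard Gaussian matrix. Form $Z$ by replacing each column of $SG$ with a nearest point of $T_n$. Then $\E\|Z-SG\|_{\mathrm F}^2\le Ck\delta_n^2$. The least singular value of $G$ is at least $\sqrt k$ with probability at least $1-e^{-2k}$ \cite[Theorem II.13]{davidson}. By Markov's inequality, some realization therefore has $\|ZG^+-S\|_{\mathrm F}^2\le C\delta_n^2$, where $G^+$ is the pseudoinverse. Let $V$ be the column span of $Z$, and let $\Pi_V$ be the projection onto it. Then $\E\dist(f,V)^2=\|S-\Pi_VS\|_{\mathrm F}^2\le C\delta_n^2$.

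\emph{Step 4: refinement.} Put $\Phi_V(f)=|f|-|\Pi_Vf|$. This map is $2$-Lipschitz, and $\|\Phi_V(f)\|\le\dist(f,V)$. Since $\Pi_Vf$ is Gaussian,
$$
d_h=\sqrt{\E(\Pi_Vf)^2}+\sqrt{\pi/2}\;\E\Phi_V(f).
$$
The first term lies in $\sqrt{\mathcal C_V}$, where $\mathcal C_V$ is the cone of sums of squares of elements of $V$. This cone has dimension at most $(16k)^2$. There are at most $e^{Ckn}$ choices of $V$, and for each of them Step 2 with $J=k$ covers the second term. Hence, for a constant $C_1\ge1$, the class $\B$ lies within $C_1\eps_n$ of a union of $e^{Ckn}$ translates of sets $\sqrt{\mathcal C_V}$.

Let $n\in\{2k,4k,\dots\}$, and consider the members of $\B$ in one ball of radius $2C_1\eps_{n/2}$. Their approximations in any one translate form a set of diameter at most $C\eps_n$. By Lemma \ref{lem:doubling}, that set is covered by $e^{Ck^2}$ balls of radius $C_1\eps_n$. Therefore
$$
\log\N(\B,L_2(Q),2C_1\eps_n)\le\log\N(\B,L_2(Q),2C_1\eps_{n/2})+Ckn .
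$$
At $n=k$ the left side is at most $Ck^2$, by the case $q=2$. By induction it is at most $Ckn=Ck^2(\eps_k/\eps_n)^p$. This gives \eqref{eq:goal} for $q=p$ when $\eps\le2C_1\eps_k$. For larger $\eps$ it follows from the case $q=2$.
\end{proof}

We now construct the learner. Fix a power of two $K$, which limits the output dimension, and let
$$
\G=\Big\{\Big(c^2+\sum_{k\le K}t_k^2\Big)^{1/2}\;:\;t_k\in\B_k,\ \tau_K\le c\le C_0\Big\}.
$$
These functions take values in $[\tau_K,C]$. The constant $c$ lets us compare with a function that is small only where the labels are small on average.

\begin{lemma}\label{lem:compare}
For every $h\in\H$ there is $g^*\in\G$ with
$$
R(g^*)\le R(d_h)+\tau_K^2\qquad\text{and}\qquad\E[\,y/g^*(z)\,]\le1 .
$$
\end{lemma}

\begin{proof}
Take the projections of Lemma \ref{lem:blocks}, and put $g_c=(c^2+\sum_{k\le K}\|\Pi_kh\|^2)^{1/2}$. For $c=\tau_K$ we have $d_h^2\le g_c^2\le d_h^2+\tau_K^2$. Since $y\ge0$, this gives $(g_c-y)^2\le(d_h-y)^2+\tau_K^2$. Let $g^*$ minimize $R(g_c)$ over $c\in[\tau_K,C_0]$. The derivative of $R(g_c)$ with respect to $c^2$ is $1-\E[y/g_c]$. It is non-negative at any minimizer $c<C_0$, and also at $c=C_0$ because $y\le1\le C_0$.
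\end{proof}

The loss $\ell_y(t)=(t-y)^2$ is convex in $t$. As is well known in multidimensional scaling, it is also convex in $t^2$ when $y\ge0$. We use a mean that gains from both kinds of convexity. For $s,t>0$, define
$$
M(s,t)=\tfrac14\Big(\sqrt{3s^2+t^2}+\sqrt{s^2+3t^2}\Big),\qquad
\varrho_y(s,t)=(s-t)^2+y\big(\sqrt s-\sqrt t\,\big)^2 .
$$

\begin{lemma}\label{lem:mean}
For $y\ge0$, we have $\ell_y(M(s,t))\le\frac12\ell_y(s)+\frac12\ell_y(t)-\frac1{32}\varrho_y(s,t)$.
\end{lemma}

\begin{proof}
Let $r_1=\frac12\sqrt{3s^2+t^2}$ and $r_2=\frac12\sqrt{s^2+3t^2}$. Since $r_1^2+r_2^2=s^2+t^2$,
$$
\tfrac12\ell_y(s)+\tfrac12\ell_y(t)-\ell_y(M(s,t))=\tfrac14(r_1-r_2)^2+y(r_1+r_2-s-t).
$$
We have $r_1^2-r_2^2=(s^2-t^2)/2$ and $r_1+r_2\le\sqrt2(s+t)$, so the first term is at least $(s-t)^2/32$. Also $r_1^2-(\frac{3s+t}4)^2=\frac3{16}(s-t)^2$, so
$$
r_1-\frac{3s+t}4\ge\frac{3(s-t)^2}{32(s+t)}\ge\frac3{32}\big(\sqrt s-\sqrt t\,\big)^2 .
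$$
Adding the symmetric inequality for $r_2$ bounds the second term.
\end{proof}

Let $\G'=\{M(g,g'):g,g'\in\G\}$, which contains $\G$. The next lemma shows that blocks of high dimension contribute little entropy at large distances.

\begin{lemma}\label{lem:level}
Let $\lambda>0$, $q\in[p,2]$ and $\Lambda_k=\min(1,\tau_k/\lambda)$. The class $\{\max(g,\lambda):g\in\G'\}$ has uniform entropy at most $B_\lambda\eps^{-q}$, where
$$
B_\lambda=C\Big(1+\sum_{k\le K}\big(\Lambda_k^q\,k^{2-q(a+1/2)}\big)^{1/(1+q)}\Big)^{1+q}.
$$
\end{lemma}

\begin{proof}
Regard $M(g,g')$ as a function of the real variables $c,c'$ and $t_k,t_k'\in[0,\tau_k]$. Differentiation gives
$$
0\le\frac{\partial M}{\partial t_k}\le\frac{t_k}{\max(g,g')}\le\min\Big(1,\frac{\tau_k}M\Big).
$$
So $\max(M,\lambda)$ is $\Lambda_k$-Lipschitz in $t_k$ and in $t'_k$. Likewise it is $1$-Lipschitz in $c$ and $c'$. Cover $[\tau_K,C_0]$ at radius $\eps/4$. Cover $\B_k$ at radius $\omega_k\eps/(4\Lambda_k)$, with centers clipped to $[0,\tau_k]$, where the weights $\omega_k$ sum to one and are proportional to the summands in $B_\lambda$. The product of these covers gives an $\eps$-cover, and Lemma \ref{lem:cover} bounds its size.
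\end{proof}

The learner uses only $n=\lfloor m/2\rfloor$ disjoint pairs $z_1,\dots,z_n$. Write $P_n$ for the average over these pairs, and $P$ for the expectation over a new pair. Define
$$
\tilde g=\argmin_{g\in\G}P_n\ell_y(g),\qquad
\hat g=\argmin_{g\in\G'}P_n\Big[\ell_y(g)+\tfrac1{64}\varrho_y(g,\tilde g)\Big].
$$
If a minimum is not attained, minimize to within $1/m$, which adds $O(1/m)$ to the bounds. The construction follows Audibert's star estimator \cite{audibert}, and the analysis uses offset Rademacher averages \cite{lrs}.

Setting $\hat g$ to zero on the diagonal cannot increase its risk. It then becomes an average of two Hilbert space metrics, since the constant under each square root is realized by giving every object its own orthogonal coordinate.

\begin{theorem}\label{thm:upper}
Let $\F$ satisfy \eqref{eq:entropy} with $0<p<2$, and let $\kappa(p)$ be as in \eqref{eq:kappa}. Then
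$$
\Ex_m(\HF)\le C\,m^{-2/(2+p)}\qquad\text{and}\qquad\Ex_m(\Hop)\le C\,m^{-\kappa(p)}\log^6m .
$$
Each bound is attained by $\hat g$ for a suitable $K$.
\end{theorem}

\begin{proof}
We may assume that $m$ is large. Fix $h\in\H$, and take $g^*$ from Lemma \ref{lem:compare}.

\emph{Step 1: the basic inequality.} Compare $\hat g$ with $M(\tilde g,g^*)$, which lies pointwise between $\tilde g$ and $g^*$. By Lemma \ref{lem:mean} and the definition of $\tilde g$,
$$
P_n\big[\ell_y(\hat g)+\tfrac1{64}\varrho_y(\hat g,\tilde g)\big]\le P_n\big[\ell_y(g^*)-\tfrac1{64}\varrho_y(g^*,\tilde g)\big].
$$
Since $\sqrt{\varrho_y}$ satisfies the triangle inequality, we obtain, with $\eta=2^{-9}$,
\begin{equation}\label{eq:basic}
P_n\big[\ell_y(\hat g)-\ell_y(g^*)+4\eta\,\varrho_y(\hat g,g^*)\big]\le0 .
\end{equation}

\emph{Step 2: truncation and symmetrization.} Let $\lambda(z)$ be the integer power of two in $(2^{-12}g^*(z),2^{-11}g^*(z)]$, and put $\bar g(z)=\max(g(z),\lambda(z))$. Where $g<\lambda(z)$, we have
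$$
|\ell_y(g)-\ell_y(\bar g)|\le\lambda(z)^2+2y\lambda(z)\le2^{-10}\big((g^*)^2+yg^*\big)\le\eta\,\varrho_y(\bar g,g^*).
$$
The outer inequality is trivial elsewhere. Also $\varrho_y(\bar g,g^*)\le\varrho_y(g,g^*)$ everywhere. Define
$$
\varphi_z(t)=\ell_y(t)-\ell_y(g^*(z))+2\eta\,\varrho_y(t,g^*(z)).
$$
For $g=\hat g$, these bounds give $R(g)-R(g^*)\le P[\varphi(\bar g)-\eta\varrho_y(\bar g,g^*)]$, while \eqref{eq:basic} gives $P_n[\varphi(\bar g)+\eta\varrho_y(\bar g,g^*)]\le0$. Therefore
\begin{align}
\E R(\hat g)-R(g^*)
&\le\E\sup_{g\in\G'}\Big[(P-P_n)\varphi(\bar g)-\eta(P+P_n)\varrho_y(\bar g,g^*)\Big]\notag\\
&\le2\,\E\sup_{g\in\G'}\frac1n\sum_{i=1}^n\Big[\sigma_i\varphi_{z_i}(\bar g(z_i))-\eta\,\varrho_{y_i}(\bar g(z_i),g^*(z_i))\Big],\label{eq:sym}
\end{align}
where the $\sigma_i$ are independent signs. The second line follows by replacing $P$ with an independent sample and swapping corresponding pairs, which leaves the offset unchanged.

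\emph{Step 3: decomposition by distance.} For an integer power of two $\lambda$, let $[t]_\lambda$ be the point of $[\lambda,2\lambda]$ nearest to $t$. Put
$$
\Delta_\lambda=[g]_\lambda-[g^*]_\lambda,\qquad w_\lambda(z)=(\lambda+y)\,\mathbf 1\{\lambda\ge\lambda(z)\}.
$$
Only levels with $2^{-12}\tau_K\le\lambda\le C$ contribute below, and all sums over $\lambda$ are restricted to them. At every pair $z$,
$$
\varphi_z(\bar g)=\sum_{\lambda\ge\lambda(z)}\big(\varphi_z([g]_\lambda)-\varphi_z([g^*]_\lambda)\big),\qquad
\varrho_y(\bar g,g^*)\ge\sum_{\lambda\ge\lambda(z)}\varrho_y([g]_\lambda,[g^*]_\lambda)\ge\sum_\lambda\frac{w_\lambda}{8\lambda}\Delta_\lambda^2 .
$$
The identity is a telescoping sum. The first inequality holds because all increments have the same sign, and the second because $(\sqrt s+\sqrt t)^2\le8\lambda$ on $[\lambda,2\lambda]$. Thus \eqref{eq:sym} is at most $2\sum_\lambda\E U_\lambda$, where
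$$
U_\lambda=\sup_{g\in\G'}\frac1n\sum_{i:\,\lambda(z_i)\le\lambda}\Big[\sigma_i\big(\varphi_{z_i}([g]_\lambda)-\varphi_{z_i}([g^*]_\lambda)\big)-\frac{\eta\, w_\lambda(z_i)}{8\lambda}\Delta_\lambda(z_i)^2\Big].
$$
If $\lambda\ge\lambda(z)$, then $g^*(z)\le2^{12}\lambda$. Differentiating shows that $\varphi_z$ is then $Cw_\lambda(z)$-Lipschitz on $[\lambda,2\lambda]$. Moreover, by Lemma \ref{lem:compare},
\begin{equation}\label{eq:mass}
Pw_\lambda\le\lambda+2^{12}\lambda\,\E[y/g^*]\le C\lambda .
\end{equation}

\emph{Step 4: one level.} Fix $q\in[p,2)$ and condition on the sample. Let $\bar w=P_nw_\lambda$. If $\bar w=0$, then $U_\lambda=0$. Otherwise let $Q$ give $z_i$ a mass proportional to $w_\lambda(z_i)$. Since $w_\lambda\le C$, the signed sum in $U_\lambda$ is a process $X_\Delta$ with sub-Gaussian increments for the metric $s\|\Delta-\Delta'\|_{L_2(Q)}$, and $X_0=0$. The offset is $\nu\|\Delta\|^2_{L_2(Q)}$. Here
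$$
s^2=C\bar w/n,\qquad\nu=\eta\bar w/(8\lambda).
$$
By Lemma \ref{lem:level} and Dudley's tail bound \cite[Theorem 8.1.6]{vershynin}, for each $r>0$ and $u\ge0$,
$$
\sup_{\|\Delta\|\le r}X_\Delta\le Cs\Big(\frac{\sqrt{B_\lambda}\,r^{1-q/2}}{2-q}+ur\Big)
$$
with probability at least $1-2e^{-u^2}$. Let $r_0>0$ be least such that $\nu r_0^2$ is at least both $s\sqrt{B_\lambda}\,r_0^{1-q/2}/(2-q)$ and $sr_0$. Apply the bound with radius $2^jr_0$ and deviation $u+j$, for all $j\ge0$. With probability at least $1-Ce^{-u^2}$,
$$
U_\lambda\le\nu r_0^2\,\sup_{j\ge0}\big[C2^j(1+u+j)-4^{j-1}\mathbf 1\{j\ge1\}\big]\le C\nu r_0^2(1+u^2).
$$
Integrating over $u$ and substituting the value of $r_0$ gives
$$
\E_\sigma U_\lambda\le\frac{C\,\nu^{q/(2+q)}}{(2-q)^2}\Big(\frac{s^2B_\lambda}\nu\Big)^{2/(2+q)}+\frac{Cs^2}\nu .
$$
Now $s^2/\nu=C\lambda/n$, and $\E\nu\le C$ by \eqref{eq:mass}. Jensen's inequality and Lemma \ref{lem:compare} give
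\begin{equation}\label{eq:master}
\E R(\hat g)-R(d_h)\le C\bigg[K^{-2a}+\frac1m+\frac1{(2-q)^2}\sum_\lambda\Big(\frac{\lambda B_\lambda}m\Big)^{2/(2+q)}\bigg].
\end{equation}

\emph{Step 5: the class $\HF$.} Take $q=p$ and $K\asymp m$. Choose $\theta$ with $p(1-p/2)<\theta<\min(1,p)$. Then $\Lambda_k^p\le(\tau_k/\lambda)^\theta$, so
$$
\Lambda_k^p\,k^{1-p/2}\le C\lambda^{-\theta}k^{1-p/2-\theta/p}.
$$
The exponent of $k$ is negative, and hence $\lambda B_\lambda\le C\lambda^{1-\theta}$. The sum in \eqref{eq:master} is dominated by a geometric series, and the first bound follows.

\emph{Step 6: the class $\Hop$.} We take $K\le Cm^2$, so there are $O(\log m)$ blocks and $O(\log m)$ levels. Since $\lambda\Lambda_k^q\le C\tau_k^{\min(1,q)}$,
$$
\lambda B_\lambda\le C\max(1,K^\zeta)\log^3m,\qquad\zeta=2-q(a+\tfrac12)-a\min(1,q).
$$
If $p\le4/5$, take $q=4p/(4-p)\in[p,1]$. If $4/5<p<6/5$, take $q=(5p-2)/2$, which lies in $(\max(1,p),2)$. In both cases $\zeta=0$ and $2/(2+q)=\kappa(p)$. With $K\asymp m^2$ we have $K^{-2a}\le C/m$, because $a>1/3$.

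If $p\ge6/5$, then $a\le1/3$. Take $q=2-1/\log m$ and $K\asymp m^{1/(1+a)}$. Then $\max(1,K^\zeta)\le CK^{1-3a}$, and
$$
(K^{1-3a}/m)^{2/(2+q)}\le C(K^{1-3a}/m)^{1/2}\asymp K^{-2a}\asymp m^{-2a/(1+a)}=m^{-\kappa(p)}.
$$
In every case the logarithmic factors in \eqref{eq:master} amount to at most $\log^6m$.
\end{proof}

We turn to lower bounds. The learner sees all pairs, and it may outperform the whole class on some of them. We control both effects by placing most of the mass on one reference object, and then use Assouad's method \cite{tsybakov}.

\begin{lemma}\label{lem:lower}
Let $o\in\X$. Let $\mu_1$ be a distribution on $\X\setminus\{o\}$ under which a function $t(x)$ is uniform on $\{1,\dots,N\}$, and let $d_0\le1$ be a pseudometric on its support. Let $\eps>0$, $L\ge1$ and $\lambda_1,\dots,\lambda_N\in[2\eps,1/2]$. Suppose that hypotheses $h_b\in\H$, for $b\in\{\pm1\}^N$, satisfy the following, with $b$ uniform and $x,x'\sim\mu_1$ independent:
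\begin{enumerate}
\item[(i)] $\E\big(d_{h_b}(o,x)-\lambda_{t(x)}-\eps b_{t(x)}\big)^2\le\eps^2/10$;
\item[(ii)] $\E\big(d_{h_b}(x,x')-d_0(x,x')\big)^2\le L\eps^2$;
\item[(iii)] $m\eps^2\le LN\min_t\lambda_t$.
\end{enumerate}
Then $\Ex_m(\H)\ge\eps^2/(128L)$.
\end{lemma}

\begin{proof}
Put $\theta=1/(64L)$. With probability $1-\theta$, an object is a fixed reference object with features $o$. Otherwise its features are drawn from $\mu_1$ and its name is uniform on $\{1,\dots,U\}$. Draw $b$ uniformly, and then draw independent Bernoulli variables $Y_{t,u}$ with means $\lambda_t+\eps b_t$. Let $d=Y_{t(x),u}$ between the reference and the object $(x,u)$, and let $d=d_0$ between other objects. We bound the average of $R(\hat g)-R(d_{h_b})$ over this random $d$. We may assume that $0\le\hat g\le1$.

Two non-reference draws among the $m$ training objects and two test objects share a name with probability at most $(m+2)^2/U$. Up to an error that vanishes as $U\to\infty$, we may therefore give each such draw a fresh Bernoulli label. Flipping $b_t$ then changes the law of the training data by a Kullback--Leibler divergence of at most
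$$
\frac{m\theta}N\cdot\frac{(2\eps)^2}{(\lambda_t/2)(1/4)}\le32\theta L=\frac12,
$$
where we bound the divergence between Bernoulli laws by the $\chi^2$ divergence. By Pinsker's inequality the total variation distance is at most $1/2$. So every estimate of $\lambda_t+\eps b_t$ has mean squared error at least $\eps^2/2$.

By (i), the mean excess loss on a test pair that contains the reference exactly once is at least $(\frac12-\frac1{10})\eps^2$. By (ii), it is at least $-L\eps^2$ on a pair without the reference. On the remaining pair it is non-negative. The total is at least $\frac45\theta(1-\theta)\eps^2-\theta^2L\eps^2\ge\theta\eps^2/2$.
\end{proof}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] If $\F$ is rich, then $\Ex_m(\HF)\ge c\,m^{-2/(2+p)}$.
\item[(b)] Let $0<p\le2$, and let $\F$ consist of the linear functionals of norm at most one on
$$
\X_p=\Big\{x\in\ell_2:\ \sum_{j\ge n}x_j^2\le n^{1-2/p}\text{ for all }n\ge1\Big\}.
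$$
Then $\F$ satisfies \eqref{eq:entropy} and is rich, and $\Ex_m(\Hop)\ge c\,m^{-\kappa(p)}$.
\end{enumerate}
In both parts, $c>0$ does not depend on $m$.
\end{theorem}

\begin{proof}
Since $\Ex_m$ is non-increasing, we may assume that $m$ is large. In each application of Lemma \ref{lem:lower}, $L$ will not depend on $m$.

(a) Take $8N$ points on which $\F$ takes all patterns of values $\pm\alpha$, where $\alpha=c_1(8N)^{-1/p}$. Some $f_0\in\F$ takes both values $\pm c_2$, where $c_2=c_12^{-1/p}$. After replacing $f_0$ with $-f_0$ if necessary, $4N$ of the points have $f_0\ge0$. Let $o$ satisfy $f_0(o)=-c_2$.

Choose a function in $\F$ for each of the $2^{4N}$ patterns on these points. At least $2^{4N}\alpha^2/3$ of these functions have their values at $o$ in one interval of length $\alpha^2$. For large $N$ this number exceeds $\sum_{j<N}\binom{4N}j$. By the Sauer--Shelah lemma, these functions realize all patterns on some $N$ points $x_1,\dots,x_N$. Halving the difference of the functions for $b$ and $-b$ gives $f_b\in\F$ with $f_b(x_t)=\alpha b_t$ and $|f_b(o)|\le\alpha^2$.

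The one-dimensional embedding $h_b=(f_0+f_b)/4$ belongs to $\HF$. Let $\mu_1$ be uniform on the $x_t$, and put
$$
\lambda_t=\frac{f_0(x_t)-f_0(o)}4\in\Big[\frac{c_2}4,\frac12\Big],\qquad\eps=\frac\alpha4,\qquad d_0(x,x')=\frac{|f_0(x)-f_0(x')|}4 .
$$
Then (i) and (ii) hold for large $N$, and (iii) holds for $N\asymp m^{p/(2+p)}$. This gives $\eps^2\asymp m^{-2/(2+p)}$.

(b) For any $Q$ on $\X_p$, the eigenvalues of the second moment operator from the $n$-th onward sum to at most $n^{1-2/p}$. So the $(2n-1)$-th eigenvalue is at most $n^{-2/p}$. In $L_2(Q)$, the class $\F$ is therefore an ellipsoid with semi-axes $O(j^{-1/p})$, and such an ellipsoid has entropy $O(\eps^{-p})$ \cite{carl}. The points $N^{1/2-1/p}e_t$, for $t\le N$, show that $\F$ is rich.

Let $a=1/p-1/2$, $o=0$ and $\rho=\frac14(2n+4)^{-a}$, where $n$ is chosen below. Let $u_1,\dots,u_n,v_1,\dots,v_n$ be the basis vectors $e_5,\dots,e_{2n+4}$. Every vector of norm at most $2\rho$ in their span lies in $\frac12\X_p$. We give three families of linear maps $h_b=W_b$ with $\|W_b\|_{\mathrm{op}}\le1$.

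\emph{First family.} Let $N=n$, and let $\mu_1$ be uniform on the points $\rho u_t$. Put $W_bu_t=\frac13(2+b_t)u_t$. Conditions (i) and (ii) hold with $\lambda_t=2\rho/3$, $\eps=\rho/3$ and $d_0=0$. Condition (iii) asks that $m\rho=O(n)$. Taking $n\asymp m^{1/(1+a)}$ gives
$$
\Ex_m(\Hop)\ge c\,m^{-2a/(1+a)}=c\,m^{-(4-2p)/(2+p)}.
$$

\emph{Second family.} Let $N=n^2$, and let $\mu_1$ be uniform on the points $x_{ij}=\rho(u_i+v_j)$. Regard $b$ as an $n\times n$ matrix. For an absolute constant $C_2\ge1$, we have $\|b\|_{\mathrm{op}}\le C_2\sqrt n$ with probability at least $1-2e^{-n}$ \cite[Theorem 4.4.5]{vershynin}. Put $\Gamma=b/(C_2\sqrt n)$ on this event and $\Gamma=0$ otherwise, and let
$$
W_b^*W_b=\frac12\begin{pmatrix}I&\Gamma\\\Gamma^\top&I\end{pmatrix}.
$$
The eigenvalues of this matrix lie in $[0,1]$. We have $d_{h_b}(o,x_{ij})=\rho\sqrt{1+\Gamma_{ij}}$, so (i) holds for large $n$ with $\lambda_t=\rho$ and $\eps=\rho/(2C_2\sqrt n)$. With $d_0(x,x')=\|x-x'\|/\sqrt2$,
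\begin{equation}\label{eq:pairs}
|d_{h_b}(x,x')^2-d_0(x,x')^2|\le4\rho^2/\sqrt n .
\end{equation}
Since $d_0\ge\rho$ for distinct points, (ii) follows. Condition (iii) asks that $m\rho=O(n^3)$. Taking $n\asymp m^{1/(a+3)}$ gives
$$
\Ex_m(\Hop)\ge c\,m^{-(2a+1)/(a+3)}=c\,m^{-4/(2+5p)}.
$$

\emph{Third family.} Add to $x_{ij}$ an independent vector $w$, uniform on the sphere of radius $r=\frac124^{-a}$ in the span of $e_1,\dots,e_4$. Then $w\in\frac12\X_p$, so $w+x_{ij}\in\X_p$ by convexity. Extend $W_b^*W_b$ by $I/2$ on these four coordinates. Now $d_{h_b}(o,w+x_{ij})^2=\lambda^2+\rho^2\Gamma_{ij}$, where $\lambda^2=r^2/2+\rho^2\le1/4$ is bounded away from zero. So (i) holds for large $n$ with $\lambda_t=\lambda$ and $\eps=\rho^2/(2\lambda C_2\sqrt n)$.

With the same formula for $d_0$, inequality \eqref{eq:pairs} still holds, and it gives $|d_{h_b}-d_0|\le C\eps/\|w-w'\|$. On a sphere in $\R^4$ we have $\E\|w-w'\|^{-2}<\infty$, so (ii) holds. Condition (iii) asks that $m\rho^4=O(n^3)$. Taking $n\asymp m^{1/(4a+3)}$ gives
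$$
\Ex_m(\Hop)\ge c\,m^{-(4a+1)/(4a+3)}=c\,m^{-(4-p)/(4+p)}.
$$
The three families cover the three cases of \eqref{eq:kappa}.
\end{proof}

The second family also shows why entropy alone does not explain the rate for $\HF$. The maps $W_b/\sqrt n$ have Frobenius norm one. By a greedy packing of the sign matrices with $\Gamma\ne0$, their distance functions include $e^{cn^2}$ members that are $cn^{-1/p-1/2}$ apart in $L_2$ on the pairs $(o,x_{ij})$. The distances therefore have entropy at least $c\,\eps^{-4p/(2+p)}$. For that entropy, the general bound of \cite{rst} is only $m^{-(2+p)/(2+3p)}$.

We finish with the two kinds of hypothesis class discussed in \cite{rabadi}.

\begin{corollary}
Let $\mathsf K$ be a positive definite kernel with $\mathsf K(x,x)\le1$ and with a feature map $\phi$ into a separable Hilbert space. Suppose that, for some $s>1$, the $j$-th eigenvalue of its integral operator is $O(j^{-s})$, uniformly over distributions. Then, in any output dimension, the class $\{W\phi:\|W\|_{\mathrm F}\le1\}$ has minimax excess risk $O(m^{-s/(s+1)})$. The class $\{W\phi:\|W\|_{\mathrm{op}}\le1\}$ has minimax excess risk $O(m^{-\kappa}\log^6m)$, where
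$$
\kappa=\min\Big\{\frac{2s-1}{2s+1},\ \frac{2s}{s+5},\ \frac{2s-2}{s+1}\Big\}.
$$
Neither exponent can be improved under these assumptions.
\end{corollary}

\begin{proof}
The ellipsoid bound gives \eqref{eq:entropy} with $p=2/s$, so Theorem \ref{thm:upper} applies. The linear kernel on $\X_p$ satisfies the assumptions, and Theorem \ref{thm:lower} gives both lower bounds for it.
\end{proof}

\begin{corollary}
Let $\X$ be the unit ball of $\R^N$. Let $\H$ consist of all networks $x\mapsto W\,\mathrm{ReLU}(Ux)$ with $\|W\|_{\mathrm F}\le1$ and $\|U\|_{\mathrm F}\le1$, of any width and any output dimension. Then $\Ex_m(\H)\le C_N\,m^{-(N+2)/(2N+2)}$.
\end{corollary}

\begin{proof}
Let $\F$ be the convex hull of the functions $\pm\mathrm{ReLU}(\langle u,x\rangle)$ with $\|u\|\le1$. By homogeneity and the Cauchy--Schwarz inequality, $x\mapsto\mathrm{ReLU}(Ux)$ belongs to $\Hop$. Hence $\H\subset\HF$. The generators of $\F$ have covering numbers $O(\eps^{-N})$ in the supremum norm. By \cite[Theorem 2.6.9]{vdvw}, their convex hull satisfies \eqref{eq:entropy} with $p=2N/(N+2)$. Theorem \ref{thm:upper} gives the result.
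\end{proof}

\section{Conclusion}

We determined how many objects must be compared in similarity learning, in terms of the entropy of a single output coordinate. With a Frobenius bound on the last layer, the rate is that of scalar regression in every output dimension, and the class need not be convex. Without that bound, the worst-case rate is polynomially slower. Its exponent changes form at $p=4/5$ and $p=6/5$, and vanishes at $p=2$. Our upper bounds use $\lfloor m/2\rfloor$ disjoint pairs, while our lower bounds allow the full table of dissimilarities. In the worst case, therefore, the remaining comparisons do not improve these exponents. We leave open whether the logarithms in the second bound can be removed, and whether the rates can be attained efficiently or by a single Euclidean embedding.

\begin{thebibliography}{99}
\bibitem{audibert} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{NIPS}, 2007.
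\bibitem{ballpajor} K. Ball and A. Pajor. The entropy of convex bodies with ``few'' extreme points. In \emph{Geometry of Banach Spaces}, Cambridge University Press, 1990.
\bibitem{cao} Q. Cao, Z.-C. Guo and Y. Ying. Generalization bounds for metric and similarity learning. \emph{Machine Learning}, 102, 2016.
\bibitem{carl} B. Carl and I. Stephani. \emph{Entropy, Compactness and the Approximation of Operators}. Cambridge University Press, 1990.
\bibitem{davidson} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.\ I, 2001.
\bibitem{devore} R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constructive Approximation}, 37, 2013.
\bibitem{hmt} N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. \emph{SIAM Review}, 53, 2011.
\bibitem{kozdoba} M. Kozdoba and S. Mannor. Dimension free generalization bounds for non linear metric learning. arXiv:2102.03802, 2021.
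\bibitem{lrs} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{park} J. Park and K. Muandet. Towards empirical process theory for vector-valued functions: metric entropy of smooth function classes. arXiv:2202.04415, 2022.
\bibitem{rabadi} M. Rabadi. Generalization bound for kernel similarity learning. arXiv preprint, October 2016.
\bibitem{rst} A. Rakhlin, K. Sridharan and A. Tsybakov. Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli}, 23, 2017.
\bibitem{reeve} H. Reeve and A. Kab\'an. Optimistic bounds for multi-output prediction. arXiv:2002.09769, 2020.
\bibitem{tatli} G. Tatli, Y. Chen, B. Mason, R. Nowak and R. K. Vinayak. Metric learning in an RKHS. arXiv:2508.04476, 2025.
\bibitem{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{vdvw} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
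\bibitem{verma} N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. \emph{NIPS}, 2015.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{zhou} J. Zhou, P. Wang and D.-X. Zhou. Generalization analysis with deep ReLU networks for metric and similarity learning. arXiv:2405.06415, 2024.
\end{thebibliography}

\end{document}
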